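# A Short Proof of Continuous-Time Constraint Satisfaction in Successive Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive convexification, as formulated by Elango et al., replaces the path constraints of an optimal control problem with a tolerance $\epsilon$ on their integrated squared violation over each shooting interval. Its central guarantee is that, for small $\epsilon$, the violation at every instant is at most $(4\epsilon\omega)^{1/3}$, where $\omega$ bounds the rate of change of the constraint. We prove this with one application of the fundamental theorem of calculus: the cube of the violation varies by at most $3\epsilon\omega$ over an interval, and its smallest value there is at most $\epsilon\omega$. The argument gives the same constant on a range of $\epsilon$ four times as large. With a larger $\omega$, it covers every $\epsilon$, as well as inputs that jump between nodes. For completeness, we also derive the convergence and Karush-Kuhn-Tucker (KKT) guarantees of the method.

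*Key words:* trajectory optimization; path constraints; inter-sample violation; sequential convex programming

## 1 Introduction

A vehicle has to respect its constraints at all times, whereas a numerical optimizer handles only finitely many conditions. A trajectory that is safe at the nodes of a grid can therefore be unsafe between them [2]. A long-standing remedy is to constrain the time integral of a penalty on the violation [3,4]. Elango, Luo, Kamath, Uzun, Kim, and Açıkmeşe [1] built a sequential convex programming method on this idea. Forcing the integral to vanish destroys the linear independence constraint qualification, so they allow it to be as large as $\epsilon>0$ on each shooting interval.

Continuous-time constraint satisfaction then rests on [1, Thm. 14], which we take to be the main theorem of that paper. It states that each path constraint function admits a constant $\omega$ such that the function never exceeds $(4\epsilon\omega)^{1/3}$ along a solution, provided that $\epsilon\le\omega^2\Delta t_{\min}^3/4$. Here $\Delta t_{\min}$ is a lower bound on the lengths of the shooting intervals. Later work on software [5] and on differential games [6] invokes this theorem by citation.

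The only proof known to us is the original one [1, App. A]. After bounding the time derivative of the constraint, it proceeds by: (i) locating the peak violation and placing it, by symmetry, in the first half of the interval; (ii) constructing a truncated affine function and verifying that it lies below the squared violation; (iii) distinguishing whether the region under that function is a triangle or a trapezoid; (iv) computing both areas; and (v) excluding the trapezoid for small $\epsilon$. Related passages from an integral bound to a uniform bound for Lipschitz functions appear in other settings [7, Lem. 26], [8, App. C.2].

We keep the routine derivative bound and replace steps (i)–(v) with a single inequality. The derivative of the *cubed* violation is bounded by $3\omega$ times the *squared* violation, whose integral is exactly what the method controls. It suffices to integrate this derivative from the point of least violation. Differentiating a power of a function in this way is a classical device, familiar from the Sz.-Nagy and one-dimensional Gagliardo–Nirenberg inequalities [9,10]. Our contribution is to observe that it yields the whole theorem, constant included.

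Sections 2 and 3 contain the setting and the complete proof, which uses no result from [1]. Section 4 is independent of that proof. It treats the optimization guarantees [1, Thms. 19, 22] by standard arguments from exact penalization [11,12] and the prox-linear method [13], and claims no new idea.

## 2 Problem Formulation

This section recalls the continuous-time setting of [1].

### 2.1 Notation

We write $|w|_+=\max\{0,w\}$, and $\|\cdot\|$ is the Euclidean norm. A dot denotes $\mathrm d/\mathrm dt$, and gradients are row vectors. A closed convex set $\mathcal Z$ has indicator function $\tilde I_{\mathcal Z}$ and, at $z\in\mathcal Z$, normal cone $\mathcal N_{\mathcal Z}(z)=\{\mu\mid\mu^\top(z'-z)\le0\ \ \forall z'\in\mathcal Z\}$.

### 2.2 Optimal Control Problem

With the initial time $t_{\rm i}$ fixed and the final time $t_{\rm f}$ free, the problem is

$$
\begin{aligned}
\underset{x,\,u,\,t_{\rm f}}{\text{minimize}}\quad&L(t_{\rm f},x(t_{\rm f}))\\
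\text{subject to}\quad&\dot x=f(t,x,u),\quad g(t,x,u)\le0,\quad h(t,x,u)=0\quad\text{a.e. in }[t_{\rm i},t_{\rm f}],\\
&P(t_{\rm i},x(t_{\rm i}),t_{\rm f},x(t_{\rm f}))\le0,\quad Q(t_{\rm i},x(t_{\rm i}),t_{\rm f},x(t_{\rm f}))=0.
\end{aligned}\tag{1}
$$

The functions $L,f,g,h,P,Q$ are continuously differentiable, and $g_i$, $h_j$ denote the scalar components of $g$, $h$. We retain the growth condition of [1].

**Assumption 1.** *Given $T>t_{\rm i}$ and a compact set $\mathbb U$ of inputs, there are $\vartheta,\varrho>0$ with $\|f(t,x,u)\|\le\vartheta\|x\|+\varrho$ on $[t_{\rm i},T]\times\mathbb R^{n_x}\times\mathbb U$.*

### 2.3 Constraint Reformulation and Time-Dilation

The instantaneous violation of the path constraints is measured by

$$
\Lambda(t,x,u)=\sum_i|g_i(t,x,u)|_+^2+\sum_jh_j(t,x,u)^2,\tag{2}
$$

and an extra state $y$ accumulates it. Time becomes a function of $\tau\in[0,1]$, whose derivative $s(\tau)>0$ is an extra input. The augmented state $\tilde x=(x,y,t)$ obeys

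$$
\frac{\mathrm d\tilde x}{\mathrm d\tau}=s\,\big(f(t,x,u),\ \Lambda(t,x,u),\ 1\big).\tag{3}
$$

A fixed final time is covered by taking $s\equiv t_{\rm f}-t_{\rm i}$.

## 3 Parameterization and Discretization

This section states the finite-dimensional problem and proves the pointwise bound for all of its feasible points.

### 3.1 Relaxed Problem

The inputs are parameterized by vectors $U$ and $S$ through

$$
u(t(\tau))=\nu(\tau)=(\Gamma_u(\tau)\otimes I_{n_u})U,\qquad s(\tau)=\Gamma_s(\tau)S.
$$

The row vectors $\Gamma_u$ and $\Gamma_s$ are piecewise polynomial. At each of their finitely many breakpoints, they take the value of an adjoining piece. The vectors $U$ and $S$ range over compact convex sets $\mathcal U$ and $\mathcal S$, and $\mathcal S$ enforces $0<s_{\min}\le s(\tau)\le s_{\max}$.

Fix nodes $0=\tau_1<\dots<\tau_N=1$ with node states $\tilde x_1,\dots,\tilde x_N$, and set $z=(\tilde x_1,\dots,\tilde x_N,U,S)$. The shooting defect $F_k(z)$ is $\tilde x_{k+1}$ minus the value at $\tau_{k+1}$ of the solution of (3) that starts from $\tilde x_k$ at $\tau_k$. With $y_k$ denoting the $y$-component of $\tilde x_k$, the relaxed problem is

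$$
\begin{aligned}
\underset{z}{\text{minimize}}\quad&\tilde L(z)\\
\text{subject to}\quad&F_k(z)=0,\quad y_{k+1}-y_k\le\epsilon,\quad k=1,\dots,N-1,\\
&U\in\mathcal U,\quad S\in\mathcal S,\quad\tilde P(z)\le0,\quad\tilde Q(z)=0.
\end{aligned}\tag{4}
$$

Here $\tilde L,\tilde P,\tilde Q$ are $L,P,Q$ evaluated at the first and last node states, and $\tilde Q$ also imposes $t(0)=t_{\rm i}$.

### 3.2 Pointwise Constraint Violation Bound

Fix a feasible point of (4). Its defects vanish, so the shooting arcs join into one trajectory $x$ on $[t_{\rm i},t_{\rm f}]$. Let $t_k=t(\tau_k)$, and let $\Delta t_{\min}>0$ be a lower bound on the lengths $t_{k+1}-t_k$.

Choose one path constraint, and denote its value by $\psi$ and its violation by $\varphi$:

$$
\psi(t)=g_i(t,x(t),u(t)),\ \ \varphi=|\psi|_+\qquad\text{or}\qquad\psi(t)=h_j(t,x(t),u(t)),\ \ \varphi=|\psi|.
$$

Cut $[t_{\rm i},t_{\rm f}]$ at the nodes $t_k$ and at the jumps of $u$, and call the resulting closed intervals *cells*. At the ends of a cell, $\psi$ and $\varphi$ are understood as limits from inside it. Every value of $\varphi$ is then attained on some cell. For zero-order-hold, first-order-hold, and pseudospectral inputs, the cells are just the shooting intervals.

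Since $\varphi^2\le\Lambda$ and $\mathrm dt=s\,\mathrm d\tau$, every cell $I\subset[t_k,t_{k+1}]$ satisfies

$$
\int_I\varphi^2\,\mathrm dt\le\int_{\tau_k}^{\tau_{k+1}}s\Lambda\,\mathrm d\tau=y_{k+1}-y_k\le\epsilon.\tag{5}
$$

The following lemma only ensures that the constants are finite. The proof in [1] begins with the same step.

**Lemma 2.** *On each cell, $\psi$ is continuous and piecewise continuously differentiable. There are positive constants $\omega_0,\bar\varphi,\ell_0$ such that $|\dot\psi|\le\omega_0$ a.e., $\varphi\le\bar\varphi$, and every cell has length at least $\ell_0$. They are independent of $\epsilon$, and depend on the feasible point only through a bound $R\ge\|x(t_{\rm i})\|$.*

**Proof.** The nodes and breakpoints form a fixed finite subset of $[0,1]$, so we may take $\ell_0$ to be $s_{\min}$ times its smallest gap. Between the images of these points, $x$ and $u$ are continuously differentiable, and both are continuous on each cell.

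Compactness of $\mathcal U$ bounds $u$ and $\dot u=s^{-1}\,\mathrm d\nu/\mathrm d\tau$. As $t_{\rm f}\le t_{\rm i}+s_{\max}$, Assumption 1 and Gronwall's inequality give $\|x(t)\|\le(R+\varrho s_{\max})e^{\vartheta s_{\max}}$. Thus $(t,x,u)$ stays in a fixed compact set, on which $f$, the constraint function, and its gradient are bounded. This bounds $\varphi$, and the chain rule bounds $\dot\psi$. ∎

**Theorem 3.** *The bound*

$$
\varphi(t)\le(4\epsilon\omega)^{1/3}\qquad\text{for all }t\in[t_{\rm i},t_{\rm f}]\tag{6}
$$

*holds under either of the following conditions:*

*(a) $u$ has no jumps between nodes, $\omega$ is any number with $|\dot\psi|\le\omega$ a.e., and $\epsilon\le\omega^2\Delta t_{\min}^3$;*

*(b) $\omega\ge\max\{\omega_0,\bar\varphi/\ell_0\}$, with no restriction on $\epsilon$ or on the jumps of $u$.*

**Proof.** Let $I$ be a cell of length $\ell$, and let $m$ be the minimum of $\varphi$ on $I$. By (5), $m^2\ell\le\epsilon$. The maps $w\mapsto|w|_+^3$ and $w\mapsto|w|^3$ are continuously differentiable, so $|\mathrm d\varphi^3/\mathrm dt|=3\varphi^2|\dot\psi|\le3\omega\varphi^2$ a.e. Integrating from a minimizer of $\varphi$ to any $t\in I$ gives

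$$
\boxed{\ \varphi(t)^3\le m^3+3\omega\int_I\varphi^2\le\Big(\frac m\ell+3\omega\Big)\epsilon.\ }\tag{7}
$$

Finally, $m/\ell\le\omega$. Under (a), this follows from $m^2\ell\le\epsilon\le\omega^2\ell^3$, since $\ell\ge\Delta t_{\min}$. Under (b), it follows from $m/\ell\le\bar\varphi/\ell_0$. ∎

Since $\psi\le\varphi$, part (b) contains [1, Thm. 14] as stated, for every parameterization. Part (a) gives the bound with the particular $\omega$ used in the original proof, namely any bound on $|\dot\psi|$. It also weakens the hypothesis $\epsilon\le\omega^2\Delta t_{\min}^3/4$ by a factor of four.

**Remark 4.** Substituting $m\le(\epsilon/\ell)^{1/2}$ into (7) gives, on each cell,

$$
\varphi(t)^3\le3\omega\epsilon+(\epsilon/\ell)^{3/2}
$$

for every $\epsilon$ and every bound $\omega$ on $|\dot\psi|$. The leading term is optimal as $\epsilon\to0$. Indeed, take a scalar state with $\dot x=-\omega$, $g=x$, and $x(t_{\rm i})=a$, where $0<a\le\omega\Delta t_{\min}$. The integrated squared violation is $\epsilon=a^3/(3\omega)$, and $\varphi(t_{\rm i})^3=3\omega\epsilon$.

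**Remark 5.** The condition on jumps cannot be dropped from (a), and the proof in [1] uses it implicitly. On the single shooting interval $[0,1]$, take $h=u$, with $u=1$ on $[0,1/9)$ and $u=0$ afterwards. Then $\dot\psi=0$ a.e., and the choices $\epsilon=1/9$ and $\omega=2/3$ satisfy $\int_0^1\varphi^2=\epsilon=\omega^2/4$. However, $(4\epsilon\omega)^{1/3}=2/3<\varphi(0)$. Such inputs require a larger $\omega$, which (b) supplies.

**Remark 6.** Suppose the squares in (2) are replaced by $|g_i|_+^r$ and $|h_j|^r$, with $r>1$. Differentiating $\varphi^{r+1}$ and using $m^r\ell\le\epsilon$ turns (7) into $\varphi^{r+1}\le(m/\ell+(r+1)\omega)\epsilon$. For $u$ and $\omega$ as in (a), it follows that

$$
\varphi(t)\le\big((r+2)\,\epsilon\,\omega\big)^{1/(r+1)}\qquad\text{whenever}\quad\epsilon\le\omega^r\Delta t_{\min}^{r+1}.
$$

The example in Remark 4 now has $\epsilon=a^{r+1}/((r+1)\omega)$, so the exponent is optimal. In particular, the exponent for the cubic penalty adopted in [6] is $1/4$ rather than $1/3$.

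## 4 Prox-Linear Method for Numerical Optimization

In [1], problem (4) is solved by penalizing its nonconvex constraints and minimizing a sequence of convex models. Collect those constraints in $c=(\tilde P,\tilde Q,F_1,\dots,F_{N-1})$, which has $n_c$ components, the first $n_P$ being inequalities. The remaining constraints define a closed convex set $\mathcal Z$. As in [1], $\tilde L$ and $c$ are continuously differentiable.

### 4.1 Exact Penalization

The $\ell_1$ penalty with weight $\gamma>0$ is the support function of the box $\mathcal B=[0,\gamma]^{n_P}\times[-\gamma,\gamma]^{n_c-n_P}$:

$$
\pi(w)=\max_{\lambda\in\mathcal B}\lambda^\top w,\qquad\partial\pi(w)=\{\lambda\in\mathcal B\mid\lambda^\top w=\pi(w)\}.\tag{8}
$$

The penalized objective is $\Theta_\gamma=\tilde L+\pi\circ c+\tilde I_{\mathcal Z}$. A point $z\in\mathcal Z$ is *stationary* if some $\lambda\in\partial\pi(c(z))$ satisfies

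$$
-\big(\nabla\tilde L(z)+\lambda^\top\nabla c(z)\big)^\top\in\mathcal N_{\mathcal Z}(z).\tag{9}
$$

A feasible point of (4) is a *KKT point* if (9) holds for some $\lambda$ with $\lambda_i\ge0$ and $\lambda_ic_i(z)=0$ for $i\le n_P$. The next lemma shows that this is the usual KKT system when $\mathcal Z$ is described by explicit constraints. It does not need the interior-point assumption of [1, Lem. 17].

**Lemma 7.** *Let $\mathcal Z$ be defined by finitely many continuously differentiable convex inequalities and affine equalities. Suppose the gradients of the constraints active at $z\in\mathcal Z$ are linearly independent, and stack them as the rows of $A$. Then $\mathcal N_{\mathcal Z}(z)=\{A^\top\kappa\mid\kappa_i\ge0\text{ on inequality rows}\}$.*

**Proof.** Let $K$ be the cone of vectors $d$ for which $Ad$ is nonpositive on inequality rows and zero on equality rows. By Farkas' lemma, the claimed set is the polar cone $K^\circ=\{\mu\mid\mu^\top d\le0\ \forall d\in K\}$. Convexity gives $\mathcal Z-z\subset K$, so $K^\circ\subset\mathcal N_{\mathcal Z}(z)$.

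Conversely, choose $e$ with $Ae$ equal to $-1$ on inequality rows and $0$ on equality rows. For $d\in K$ and $\eta>0$, the point $z+\theta(d+\eta e)$ lies in $\mathcal Z$ for small $\theta>0$. Hence $\mu^\top(d+\eta e)\le0$ for each $\mu\in\mathcal N_{\mathcal Z}(z)$. Letting $\eta\to0$ gives $\mu\in K^\circ$. ∎

**Theorem 8.** *A feasible point of (4) is stationary for $\Theta_\gamma$ if and only if it is a KKT point with a multiplier satisfying $\|\lambda\|_\infty\le\gamma$.*

**Proof.** At a feasible $z$, we have $\pi(c(z))=0$, and $\lambda_ic_i(z)\le0$ for all $\lambda\in\mathcal B$ and all $i$. By (8), $\partial\pi(c(z))$ therefore consists of those $\lambda\in\mathcal B$ for which every $\lambda_ic_i(z)$ vanishes. The two definitions now coincide. ∎

### 4.2 Convergence

Starting from $z_1\in\mathcal Z$, the prox-linear method sets $z_{n+1}=z_n+d_n$. The step $d_n$ minimizes $M_n(d)+\|d\|^2/(2\rho)$ subject to $z_n+d\in\mathcal Z$, where $\rho>0$ and

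$$
M_n(d)=\tilde L(z_n)+\nabla\tilde L(z_n)d+\pi\big(c(z_n)+\nabla c(z_n)d\big).
$$

Write $\tilde L+\pi\circ c=H\circ G$, with $G=(\tilde L,\gamma c)$ and $H(\zeta_0,\zeta)=\zeta_0+\pi(\zeta)/\gamma$. Let $\alpha$ be a Lipschitz constant of $H$, and assume, as in [1], that $\nabla G$ is $\beta$-Lipschitz on $\mathcal Z$. Taylor's estimate for $G$ then gives

$$
\Theta_\gamma(z_{n+1})\le M_n(d_n)+\tfrac{\alpha\beta}{2}\|d_n\|^2.\tag{10}
$$

The descent inequality below is [13, Lem. 5.1].

**Theorem 9.** *The iterates satisfy*

$$
\Theta_\gamma(z_{n+1})\le\Theta_\gamma(z_n)-\tfrac\rho2(2-\alpha\beta\rho)\,\|d_n/\rho\|^2.\tag{11}
$$

*If $\rho\le1/(\alpha\beta)$ and $\Theta_\gamma$ is bounded below, then $\sum_n\|d_n/\rho\|^2\le2(\Theta_\gamma(z_1)-\inf\Theta_\gamma)/\rho$, and every cluster point of $(z_n)$ is stationary.*

**Proof.** The optimality condition of the convex subproblem provides $\lambda^n$ with

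$$
\lambda^n\in\partial\pi\big(c(z_n)+\nabla c(z_n)d_n\big),\qquad-v_n^\top-d_n/\rho\in\mathcal N_{\mathcal Z}(z_{n+1}),\tag{12}
$$

where $v_n=\nabla\tilde L(z_n)+(\lambda^n)^\top\nabla c(z_n)$. Testing the normal vector against $z_n-z_{n+1}$ gives $v_nd_n\le-\|d_n\|^2/\rho$. By (8),

$$
M_n(d_n)=\tilde L(z_n)+(\lambda^n)^\top c(z_n)+v_nd_n\le\Theta_\gamma(z_n)-\|d_n\|^2/\rho.
$$

Together with (10), this is (11). Summing (11) gives the bound on the series, so $d_n\to0$.

Along a subsequence with $z_n\to z$, we thus have $z_{n+1}\to z$, and we may assume that $\lambda^n\to\lambda$ in the compact box $\mathcal B$. Both inclusions in (12) pass to the limit and show that $z$ is stationary. ∎

Consequently, under the hypotheses of Theorem 9, every cluster point that is feasible for (4) is a KKT point (Theorem 8), and its trajectory is covered by Theorem 3.

## 5 Conclusions

The pointwise guarantee of successive convexification follows from differentiating the cube of the constraint violation. The constant $4$ splits as $3+1$, where $3$ accounts for the variation of the cube over an interval and $1$ for its minimum. The same computation identifies the optimal leading constant, handles inputs that jump between nodes, and gives the correct exponent for other power penalties.

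## References

[1] P. Elango, D. Luo, A. G. Kamath, S. Uzun, T. Kim, and B. Açıkmeşe. Successive convexification for trajectory optimization with continuous-time constraint satisfaction. arXiv:2404.16826, 2024. Theorem numbers refer to this version.

[2] D. Dueri, Y. Mao, Z. Mian, J. Ding, and B. Açıkmeşe. Trajectory optimization with inter-sample obstacle avoidance via successive convexification. In *IEEE Conference on Decision and Control*, 2017.

[3] R. W. H. Sargent and G. R. Sullivan. The development of an efficient optimal control package. In *Optimization Techniques* (8th IFIP Conference, 1977). Springer, 1978.

[4] K. L. Teo and C. J. Goh. A simple computational procedure for optimization problems with functional inequality constraints. *IEEE Transactions on Automatic Control*, 32(10), 1987.

[5] C. R. Hayner, G. J. Norris, F. Spada, S. Uzun, A. Mittal, B. Açıkmeşe, and K. Leung. OpenSCvx: An open-source modular and extensible nonlinear trajectory planning package. arXiv:2608.21631, 2026.

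[6] B. Outland and V. Arya. A fast convergent algorithm for solving non-convex partially-decoupled generalized Nash equilibrium problems. arXiv:2606.28617, 2026.

[7] N. Augier, M. Korda, and R. Rios-Zertuche. Young measure relaxation gaps for controllable systems with smooth state constraints. arXiv:2503.13776, 2025.

[8] R. Wiedemann, A. Jacquier, and L. Gonon. Neural slack variables for shape constraints. arXiv:2606.13803, 2026.

[9] B. Sz.-Nagy. Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Scientiarum Mathematicarum (Szeged)*, 10:64–74, 1941.

[10] L. Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13:115–162, 1959.

[11] S.-P. Han and O. L. Mangasarian. Exact penalty functions in nonlinear programming. *Mathematical Programming*, 17:251–269, 1979.

[12] J. V. Burke. An exact penalization viewpoint of constrained optimization. *SIAM Journal on Control and Optimization*, 29(4):968–998, 1991.

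[13] D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research*, 43(3):919–948, 2018.
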